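# Extremal coefficients of recursive max-linear models with the same tail dependence matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail dependence matrix of a recursive max-linear model does not determine its directed acyclic graph (DAG). The question is raised whether it still determines the extremal coefficient, which measures the probability that at least one component is extreme. Within the class of recursive max-weighted models the answer is yes, for all DAGs and all weights. More strongly, the standardized coefficient matrices of two such models with the same tail dependence matrix have the same eigenvalues. Among DAGs whose reachability order is a lattice, those carrying a non-identifiable max-weighted model are shown to be exactly the modular ones. For general recursive max-linear models the answer is no: in every dimension $d\ge7$, two models with the same tail dependence matrix can have extremal coefficients below $4$ and above $d/440$. A ratio of larger order than $d$ is impossible.

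## 1. Introduction

A model for extreme risks in a network should explain how large losses spread, and it should tell how likely it is that a large loss occurs anywhere. When the available information leaves the first question open, it may still settle the second.

We study this possibility for the *recursive max-linear models* (RMLMs) of Gissibl and Klüppelberg (2018). Gissibl, Klüppelberg and Otto (2018), cited below as GKO, investigate what their pairwise tail dependence coefficients reveal. They recover the standardized coefficients when a causal ordering is also known or, for *recursive max-weighted models* (RMWMs), when the initial nodes are known. Without such knowledge, several models on different DAGs can remain.

Later work removes this ambiguity by using other information: the whole distribution (Gissibl, Klüppelberg and Lauritzen, 2021), scalings of maxima of many components (Klüppelberg and Krali, 2021), or asymmetric causal tail coefficients (Routh and Bai, 2026; Bücher and Krali, 2026). We use the tail dependence coefficients alone and ask whether the remaining models agree on the joint risk. This question does not seem to have been considered.

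Without a structural assumption one cannot expect agreement. Bivariate extremal coefficients in general only bound those of higher order (Schlather and Tawn, 2002). For $d$ arbitrary events, the probabilities of the events and of their pairwise intersections determine that of the union only up to a factor of order $d$ (Linial and Nisan, 1990).

### 1.1. Setting and main results

#### The models and their tail dependence matrix

Let $\mathcal D$ be a DAG on a set $V$ of $d$ nodes. We write $k\le i$ if $k=i$ or $k$ is an ancestor of $i$, and $R=(\mathbf 1\{k\le i\})_{k,i}$ for the reachability matrix. A RMLM $\boldsymbol X$ on $\mathcal D$ is given by
$$X_i=\max\Big\{\max_{k\in\mathrm{pa}(i)}c_{ki}X_k,\ c_{ii}Z_i\Big\},\qquad i\in V. \tag{1.1}$$
The weights are positive, and the $Z_i$ are independent copies of a positive random variable that is regularly varying with index $\alpha>0$.

The weight of a path from $k$ to $i$ is $c_{kk}$ times the product of its edge weights. Let $a_{ki}$ be the largest such weight, with $a_{ii}=c_{ii}$ and $a_{ki}=0$ for $k\not\le i$. Then $X_i=\max_k a_{ki}Z_k$. The model is a RMWM if all paths with the same endpoints have the same weight.

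The *standardized max-linear coefficient matrix* (standardized MLCM) $B$ has entries $b_{ki}=a_{ki}^\alpha/\sum_l a_{li}^\alpha$. Its columns sum to one, $b_{ki}>0$ iff $k\le i$, and $b_{kk}>b_{ki}$ for $i\ne k$ (GKO, Lemma A.1).

Let $q_i(u)$ be the $u$-quantile of $X_i$. By GKO (Appendix A.2), the *tail dependence matrix* (TDM) has entries
$$\chi(i,j):=\lim_{u\uparrow1}\mathbb P\big(X_i>q_i(u)\mid X_j>q_j(u)\big)=\sum_{k\in V}\min(b_{ki},b_{kj}). \tag{1.2}$$
Models with the same TDM are called *$\chi$-equivalent*. For a RMWM, Lemma 3.4 of GKO gives
$$b_{ki}=b_{kk}\,\chi(k,i)\quad\text{and}\quad\chi(j,i)=\chi(j,k)\,\chi(k,i)\qquad\text{for }j\le k\le i. \tag{1.3}$$

#### The extremal coefficient

For a nonempty set $A\subseteq V$, let
$$\theta(A)=\lim_{u\uparrow1}\frac{\mathbb P(X_i>q_i(u)\text{ for some }i\in A)}{1-u}.$$
The number $\theta=\theta(V)\in[1,d]$ is the *extremal coefficient* of $\boldsymbol X$. We have
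$$\theta(A)=\sum_{k\in V}\max_{i\in A}b_{ki},\qquad\text{and hence}\qquad\theta=\sum_{k\in V}b_{kk}=\operatorname{tr}B; \tag{1.4}$$
see Appendix A.2, or Lemma 6 of Klüppelberg and Krali (2021) for a formulation in terms of scalings.

The entry $b_{kk}$ is the limiting probability that an extreme value of $X_k$ comes from its own noise variable. Since $B$ is triangular in a causal ordering, these probabilities are the eigenvalues of $B$.

#### Identifiability of $\theta$ from $\chi$

The answer to our question depends on the model class.

- Two $\chi$-equivalent RMWMs have the same diagonal entries $b_{kk}$ up to a permutation, and hence the same $\theta$ (Corollary 3.3). No information on the DAGs and no genericity assumption is needed.
- The largest possible ratio between the extremal coefficients of two $\chi$-equivalent RMLMs is of order $d$ (Theorem 5.2).

The first result comes from a structure theorem. The nodes of two $\chi$-equivalent RMWMs split into blocks on which the two reachability orders are opposite and the two coefficient matrices are similar (Theorem 3.2). This describes the whole DAG, whereas Theorem 5.3 of GKO describes the paths between corresponding initial nodes.

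Section 2 compares the two models as seen from their initial nodes, and Section 3 proves the structure theorem. Section 4 determines all $\chi$-equivalences between RMWMs on lattices, which provides a large class of examples. Section 5 treats general RMLMs, and Section 6 concludes.

Quantities belonging to a second model $\boldsymbol X'$ on a DAG $\mathcal D'$ carry a prime. A set is *ancestral* if it contains all ancestors of its elements, and *jointly ancestral* if it is ancestral in both DAGs. For $L\subseteq V$, we write $B_L$ and $R_L$ for the principal submatrices indexed by $L$.

## 2. Two $\chi$-equivalent recursive max-weighted models and their initial nodes

In this section and the next, $\boldsymbol X$ and $\boldsymbol X'$ are RMWMs with the same TDM $\chi$ and with initial nodes $V_0$ and $V_0'$. We want to compare the parts
$$\chi_L(x,y)=\sum_{k\in L}\min(b_{kx},b_{ky}),\qquad \chi'_L(x,y)=\sum_{k\in L}\min(b'_{kx},b'_{ky})$$
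of $\chi(x,y)$ that the two models attribute to the noise variables in a set $L\subseteq V$.

By Proposition 5.2 of GKO there is a bijection $\varphi:V_0\to V_0'$ with the following properties. For $r\in V_0$,
$$U_r:=\{x:r\le x\}=\{x:\varphi(r)\le' x\},$$
and the nonempty sets $S(x):=\{r\in V_0:x\in U_r\}$ satisfy $S(\varphi(r))=S(r)=\{r\}$. In particular, $S(x)\subseteq S(y)$ whenever $x\le y$ or $x\le' y$. It follows that all ancestors of $r$ and of $\varphi(r)$, in either DAG, lie in $U_r$. These properties are symmetric in the two models.

Fix $r\in V_0$ and put $s=\varphi(r)$. For $x\in U_r$, define the positive numbers
$$f_x=\frac1{\chi(r,x)},\qquad f'_x=\frac1{\chi(s,x)},\qquad w_x=b_{xx}f_x,\qquad w'_x=b'_{xx}f'_x .$$
Their dependence on $r$ is suppressed in the notation. By (1.3), for $k\le x$ in $U_r$,
$$\chi(k,x)=f_k/f_x\le1\qquad\text{and}\qquad b_{kx}=w_k/f_x. \tag{2.1}$$
Therefore, for $L\subseteq U_r$ and $x,y\in U_r$,
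$$\chi_L(x,y)=\frac{K_L(x,y)}{\max(f_x,f_y)},\qquad\text{where}\quad K_L(x,y)=\sum_{k\in L:\ k\le x,\ k\le y}w_k. \tag{2.2}$$
Both formulas also hold with primes.

The functions $f$ and $f'$ increase along different orders. After truncation, each is monotone along both. Put
$$c=\frac1{\chi(r,s)}=f_s=f'_r,\qquad F_x=\min(f_x,c),\qquad F'_x=\min(f'_x,c).$$

**Lemma 2.1.** *Let $x,y\in U_r$.*

*(a) If $f_x>c$ or $f'_x>c$, then $f_x=f'_x$.*

*(b) If $x\le y$ or $y\le' x$, then $F_x\le F_y$ and $F'_x\ge F'_y$.*

*(c) We have $\dfrac{\max(f_x,f_y)}{\max(F_x,F_y)}=\dfrac{\max(f'_x,f'_y)}{\max(F'_x,F'_y)}$.*

*Proof.* Let $m_x=K_{U_r}(s,x)$ and $m'_x=K'_{U_r}(r,x)$. Then $m_x\ge w_r=1$ and $m'_x\ge w'_s=1$. Since all ancestors of $r$ and $s$ lie in $U_r$, we have $\chi(s,x)=\chi_{U_r}(s,x)$ and $\chi(r,x)=\chi'_{U_r}(r,x)$. By (2.2), this means
$$f'_x\,m_x=\max(c,f_x),\qquad f_x\,m'_x=\max(c,f'_x).$$

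(a) If $f_x>c$, the second equation gives $f_x\le f'_x$. The first then gives $f'_x=f_x$ and $m_x=1$. The case $f'_x>c$ is symmetric.

(b) We always have $F'_x=c/m_x$. In the situation of (a) both sides equal $c$, and otherwise this is the first equation above. If $x\le y$, then $f_x\le f_y$ and $m_x\le m_y$, which proves the claim. The case $y\le' x$ follows by exchanging the models.

(c) If none of $f_x,f_y,f'_x,f'_y$ exceeds $c$, both sides equal one. Otherwise the numerators agree by (a), and both denominators equal $c$. ∎

Part (b) indicates for which pairs of nodes the two models can be compared.

**Definition 2.2.** For $x,y\in V$, we write $x\preceq y$ if $F_x\le F_y$ and $F'_x\ge F'_y$ hold for every choice of $r\in S(x)\cap S(y)$.

**Lemma 2.3.**

*(a) The relation $\preceq$ is reflexive. If $t\le x$, $x\preceq y$ and $u\le' y$, then $t\preceq u$.*

*(b) Let $L\subseteq U_r$, and let $x,y\in U_r$ with $x\preceq y$. Then $\chi_L(x,y)=\chi'_L(x,y)$ iff*
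$$K_L(x,y)/F_y=K'_L(x,y)/F'_x .$$

*Proof.* (a) Reflexivity is clear. We have $S(t)\cap S(u)\subseteq S(x)\cap S(y)$. For $r$ in the former set, Lemma 2.1(b) gives $F_t\le F_x\le F_y\le F_u$ and $F'_t\ge F'_x\ge F'_y\ge F'_u$.

(b) Combine (2.2) and Lemma 2.1(c). ∎

## 3. Identifiability of the eigenvalues and of the extremal coefficient

### 3.1. The tail dependence coefficients and jointly ancestral sets

The next result is the main step. The nodes $x$ and $y$ need not belong to $J$. The proof uses Möbius inversion, with coefficients of the same kind as in Propositions 3.6 and 3.8 of GKO.

**Proposition 3.1.** *If $J$ is jointly ancestral and $x\preceq y$, then $\chi_J(x,y)=\chi'_J(x,y)$. The same therefore holds for the difference of two nested jointly ancestral sets.*

*Proof.* We use induction on $|J|$, the case $J=\emptyset$ being trivial. Choose $r\in V_0$ such that $L=J\cap U_r$ is nonempty. The set $J\setminus L$ is jointly ancestral, so the assertion holds for it. It remains to show that $\chi_L(x,y)=\chi'_L(x,y)$ for $x\preceq y$. Both sides vanish unless $x,y\in U_r$, which we now assume.

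First let $t\preceq u$ be nodes of $U_r$, at least one of which lies in $L$. In both DAGs their common ancestors lie in $J$, so $\chi_J(t,u)=\chi(t,u)=\chi'_J(t,u)$. Subtracting the contributions of $J\setminus L$ and using Lemma 2.3(b), we obtain
$$K_L(t,u)/F_u=K'_L(t,u)/F'_t. \tag{3.1}$$

Now let $I=\{t\in L:t\le x\}$. Define $p_t$ for $t\in I$ by the triangular system
$$\sum_{t\in I:\ k\le t}p_t=1,\qquad k\in I.$$
Then $\mathbf 1\{k\le x\}=\sum_{t\in I}p_t\mathbf 1\{k\le t\}$ for every $k\in L$, since both sides vanish for $k\notin I$. Define $p'_u$ on $I'=\{u\in L:u\le' y\}$ in the same way, using $\le'$. It follows that
$$K_L(x,\cdot)=\sum_{t\in I}p_tK_L(t,\cdot),\qquad K'_L(\cdot,y)=\sum_{u\in I'}p'_uK'_L(\cdot,u).$$

For $t\in I$ and $u\in I'$, Lemma 2.3(a) gives $t\preceq y$, $t\preceq u$ and $x\preceq u$. Applying (3.1) to these three pairs in turn yields
$$
\begin{aligned}
\frac{K_L(x,y)}{F_y}
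&=\sum_t p_t\frac{K_L(t,y)}{F_y}
=\sum_t p_t\frac{K'_L(t,y)}{F'_t}
=\sum_{t,u}p_tp'_u\frac{K'_L(t,u)}{F'_t}\\
&=\sum_{t,u}p_tp'_u\frac{K_L(t,u)}{F_u}
=\sum_u p'_u\frac{K_L(x,u)}{F_u}
=\sum_u p'_u\frac{K'_L(x,u)}{F'_x}
=\frac{K'_L(x,y)}{F'_x}.
\end{aligned}
$$
Lemma 2.3(b) completes the induction. ∎

### 3.2. The two DAGs and their coefficient matrices

We can now describe how the two models differ.

**Theorem 3.2.** *Let $\boldsymbol X$ and $\boldsymbol X'$ be $\chi$-equivalent RMWMs. There is a partition of $V$ into blocks $L_1,\dots,L_n$ such that the following holds for every $\nu$ and $L=L_\nu$.*

*(a) The set $L_1\cup\dots\cup L_\nu$ is jointly ancestral.*

*(b) For $x,y\in L$, we have $x\le y$ iff $y\le' x$.*

*(c) We have $R_L^{\top}B_L=(B'_L)^{\top}R_L^{\top}$.*

*Proof.* Let $J\ne V$ be jointly ancestral. It suffices to find a nonempty set $L\subseteq V\setminus J$ that satisfies (b) and (c) and for which $J\cup L$ is jointly ancestral. We can then start from $J=\emptyset$ and repeat.

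*A function that increases along both DAGs.* Among the sets $S(x)$ with $x\notin J$, choose one that is minimal under inclusion and call it $S$. Let $M=\{x\notin J:S(x)=S\}$. Then $J\cup M$ is jointly ancestral. Fix $r\in S$, so that $M\subseteq U_r$. By Proposition 3.1,
$$\beta_x:=\chi_M(x,x)=\chi'_M(x,x)>0,\qquad x\in M.$$
Put $h_x=\beta_xf_xf'_x$.

Let $x\le y$ in $M$. Then $x\preceq y$, $f_x\le f_y$ and $K_M(x,y)=K_M(x,x)$. By Proposition 3.1 and (2.2),
$$\frac{\beta_xf_x}{f_y}=\chi_M(x,y)=\chi'_M(x,y)\le\frac{K'_M(x,y)}{f'_x}\le\frac{K'_M(y,y)}{f'_x}=\frac{\beta_yf'_y}{f'_x}.$$
The last inequality is strict unless $y\le' x$, because $w'_y>0$ is a term of $K'_M(y,y)$. Thus $x\le y$ implies $h_x\le h_y$, with equality only if $y\le' x$. By symmetry, $x\le' y$ implies $h_x\le h_y$, with equality only if $y\le x$.

*Choice of the block.* Let $M_0$ be the set of minimizers of $h$ on $M$. By the above, $J\cup M_0$ is jointly ancestral, and the two orders are opposite on $M_0$. Join two nodes of $M_0$ if they are comparable, and let $L$ be a connected component of the resulting graph. Then $J\cup L$ is jointly ancestral and (b) holds.

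*Proof of (c).* For $x\le y$ in $L$, property (b) and (2.1) give
$$f_x/f_y=\chi(x,y)=f'_y/f'_x$$
for every choice of $r\in S$. Multiplying along a sequence of comparable nodes shows that, for all $t,u\in L$,
$$f_t/f_u=f'_u/f'_t, \tag{3.2}$$
and that this ratio does not depend on $r\in S$.

If the ratio is at most one, then $t\preceq u$. Proposition 3.1 gives $\chi_L(t,u)=\chi'_L(t,u)$, which by (2.2) reads
$$K_L(t,u)/f_u=K'_L(t,u)/f'_t. \tag{3.3}$$
Dividing (3.3) by (3.2) gives (3.3) with $t$ and $u$ interchanged. Hence (3.3) holds for all $t,u\in L$. By (2.1) and (b), it says that
$$\sum_{k\in L}\mathbf 1\{k\le t\}\,b_{ku}=\sum_{k\in L}b'_{kt}\,\mathbf 1\{k\le' u\}=\sum_{k\in L}b'_{kt}\,\mathbf 1\{u\le k\}.$$
This is the $(t,u)$ entry of (c). ∎

**Corollary 3.3.** *The standardized MLCMs of two $\chi$-equivalent RMWMs have the same diagonal entries, counted with multiplicity. In particular, the two models have the same extremal coefficient.*

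*Proof.* For each block $L$, the matrix $R_L$ is invertible, so $B_L$ is similar to $(B'_L)^\top$. Each of these two matrices is triangular after a simultaneous permutation of its rows and columns. Their eigenvalues are therefore their diagonal entries. Collect the blocks and apply (1.4). ∎

**Remark 3.4.** (i) Algorithm 4.11 of GKO lists the standardized MLCMs of all RMWMs with a given TDM. To compute $\theta$, one may stop at its first output.

(ii) The restriction of a RMWM to an ancestral set is again a RMWM. Hence $\theta(A)=\theta'(A)$ for every nonempty jointly ancestral $A$. Example 4.3 shows that this fails for general $A$.

## 4. Recursive max-weighted models on lattices

We next show that the blocks in Theorem 3.2 can be much more complicated than paths.

Suppose that $d\ge2$ and that $(V,\le)$ is a lattice, with meet $\sqcap$, join $\sqcup$, least element $r$ and greatest element $s$. The lattice is *modular* if
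$$x\sqcup(y\sqcap z)=(x\sqcup y)\sqcap z\qquad\text{whenever }x\le z.$$
A finite modular lattice is graded, and its rank function $\rho$ satisfies $\rho(x\sqcap y)+\rho(x\sqcup y)=\rho(x)+\rho(y)$. This fact and the valuation argument in part (b) below are classical (Birkhoff, 1967).

**Theorem 4.1.** *Let the reachability order of $\mathcal D$ be a lattice as above.*

*(a) Let $\boldsymbol X$ be a RMWM on $\mathcal D$, and put $f_x=1/\chi(r,x)$. There is a $\chi$-equivalent RMWM with standardized MLCM $B'\ne B$ iff*
$$f_{x\sqcap y}\,f_{x\sqcup y}=f_xf_y\qquad\text{for all }x,y\in V. \tag{4.1}$$
*In that case $B'$ is unique, and its reachability order is opposite to that of $\mathcal D$.*

*(b) A RMWM on $\mathcal D$ satisfying (4.1) exists iff the lattice is modular.*

*Proof.* (a) Formulas (2.1) and (2.2) apply with $U_r=V$. Since the columns of $B$ sum to one, $f_x=\sum_{k\le x}w_k$. Consequently,
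$$\chi(x,y)=\frac{f_{x\sqcap y}}{\max(f_x,f_y)}. \tag{4.2}$$

By Theorem 5.3(a) of GKO, the single initial node of a $\chi$-equivalent RMWM is initial or terminal in $\mathcal D$, so it is $r$ or $s$. By Section 4.3 of GKO, this node and $\chi$ determine the standardized MLCM. Hence $B'\ne B$ forces the initial node to be $s$, and $B'$ is unique.

The first block in Theorem 3.2 is ancestral in $\mathcal D'$, so it contains $s$. It is also ancestral in $\mathcal D$, so it equals $V$, and the orders are opposite. Now $f'_x=1/\chi(s,x)=f_s/f_x$, and (4.2) for the second model reads
$$\chi(x,y)=\frac{f'_{x\sqcup y}}{\max(f'_x,f'_y)}=\frac{\min(f_x,f_y)}{f_{x\sqcup y}}. \tag{4.3}$$
Comparing (4.2) and (4.3) gives (4.1).

Conversely, assume (4.1). Put $f'_x=f_s/f_x$, and define $w'$ by $\sum_{k\ge x}w'_k=f'_x$ for $x\in V$. The matrix $(f_{x\sqcap y})_{x,y}=R^\top\operatorname{diag}(w)R$ is positive definite. Hence so is
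$$R\operatorname{diag}(w')R^\top=(f'_{x\sqcup y})_{x,y}=\Big(\frac{f_s\,f_{x\sqcap y}}{f_xf_y}\Big)_{x,y}.$$
Thus all $w'_k$ are positive. Lemma A.1(b) provides a RMWM on the reversed DAG whose TDM is the right-hand side of (4.3). By (4.1) and (4.2), this TDM is $\chi$.

(b) Assume (4.1), and let $x\le z$. We always have $x\sqcup(y\sqcap z)\le(x\sqcup y)\sqcap z$. By (4.1), $f$ takes the value $f_xf_{y\sqcap z}/f_{x\sqcap y}$ at both nodes. Since $f$ is strictly increasing, the nodes coincide.

Conversely, let the lattice be modular, and put $f_x=\tau^{\rho(x)}$, which satisfies (4.1). Define $w_x=f_x-\sum_{k<x}w_k$ recursively. By induction, $w_x$ is a monic polynomial in $\tau$ of degree $\rho(x)$. For large $\tau$ all $w_x$ are positive, and Lemma A.1(b) gives the required model. ∎

**Example 4.2** (Identifiability for all weights). For a DAG with 99 nodes, Example 5.4 of GKO finds the reversed DAG as the only other candidate for a $\chi$-equivalent RMWM, and leaves the existence of such a model to a computation. The reachability order of that DAG is a lattice in which $3\le4$, $35\sqcap4=2$ and $3\sqcup35=98$. Thus $3\sqcup(35\sqcap4)=3$, whereas $(3\sqcup35)\sqcap4=4$. The lattice is not modular, so the second model exists for no choice of weights.

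**Example 4.3** (Extremal coefficients of subsets are not identifiable). Let $V$ consist of the subsets of $\{1,\dots,n\}$, ordered by inclusion, and take $w\equiv1$. This is the homogeneous model of GKO (Example 3.1). Here $f_x=2^{|x|}$ satisfies (4.1), and the reversed model has $w'\equiv1$. Both models have $\theta=(3/2)^n$. For the set $A$ of singletons, however, (1.4) gives
$$\theta(A)=\frac{n+1}2\qquad\text{and}\qquad\theta'(A)=\frac{2^n-1}{2^{n-1}}<2.$$

**Remark 4.4.** On a modular lattice, take $f_x=\tau^{\rho(x)}$. Let $n_x$ and $n'_x$ be the numbers of lower and upper covers of $x$. The recursions for $w$ and $w'$ give
$$b_{xx}=1-n_x/\tau+O(\tau^{-2}),\qquad b'_{xx}=1-n'_x/\tau+O(\tau^{-2}).$$
For large $\tau$, Corollary 3.3 therefore implies that $(n_x)$ and $(n'_x)$ agree up to a permutation. So the corollary contains the covering theorem of Dilworth (1954). A linear-algebraic proof of that theorem, also based on the reachability matrix, is given by Defant (2026, Section 2).

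## 5. General recursive max-linear models and their extremal coefficients

We first show that Corollary 3.3 needs both models to be max-weighted.

**Example 5.1** (One max-weighted model is not enough). Let
$$B=\frac18\begin{pmatrix}8&4&4&4&1\\0&4&0&0&0\\0&0&4&0&1\\0&0&0&4&1\\0&0&0&0&5\end{pmatrix},\qquad
B'=\frac18\begin{pmatrix}4&0&0&1&0\\0&4&0&1&0\\3&3&6&2&0\\0&0&0&2&0\\1&1&2&2&8\end{pmatrix}.$$
By Lemma A.1(b) with $w=(1,1,1,1,5)$, the matrix $B$ belongs to a RMWM. By Lemma A.1(a), the matrix $B'$ belongs to a RMLM, with the nodes in the causal order $5,3,1,2,4$. Both give $\chi(i,j)=1/2$ for distinct $i,j\in\{1,2,3,4\}$, and
$$\chi(1,5)=\chi(2,5)=1/8,\qquad\chi(3,5)=\chi(4,5)=1/4.$$
Nevertheless, $\theta=25/8$ and $\theta'=3$.

Since $1\le\theta\le d$, the ratio of two extremal coefficients never exceeds $d$. This order is attained. We combine many copies of a small pair of matrices, using the standard family of parities on $\{0,1\}^n$.

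**Theorem 5.2.** *For every $d\ge7$, there are $\chi$-equivalent RMLMs on $d$ nodes with extremal coefficients $\theta'<4$ and $\theta>d/440$.*

*Proof.* For a nonnegative matrix $W$, let $\Gamma(W)$ be the matrix with entries $\sum_k\min(W_{ki},W_{kj})$. Thus $\chi=\Gamma(B)$.

*Step 1: two small matrices.* Put
$$(Q\mid v_0\ v_1)=\left(\begin{array}{cccc|cc}14&6&6&2&6&5\\0&12&0&4&2&2\\0&0&12&4&2&2\\0&0&0&4&0&0\end{array}\right),\qquad
(Q'\mid v'_0\ v'_1)=\left(\begin{array}{cccc|cc}4&0&0&0&0&1\\4&12&0&0&2&1\\4&0&12&0&2&1\\2&6&6&14&6&6\end{array}\right).$$
Applying $\Gamma$ gives
$$\left(\begin{array}{cccc|cc}14&6&6&2&6&5\\6&18&6&6&8&7\\6&6&18&6&8&7\\2&6&6&14&6&6\\\hline6&8&8&6&10&\gamma\\5&7&7&6&\gamma&9\end{array}\right), \tag{5.1}$$
with $\gamma=9$ for the first matrix and $\gamma=8$ for the second.

*Step 2: combining copies.* Let $m=2^n\ge2$ be the largest power of two with $5m-3\le d$, and let $e=d-(5m-3)$. Then $e<5m$ and $d<10m$. Take the following $d-1$ nodes:

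- four nodes $g^1,\dots,g^4$ for each nonzero $g\in\{0,1\}^n$;
- one node $\ell_x$ for each $x\in\{0,1\}^n$;
- $e$ further nodes.

We define matrices $W$ and $W'$ on these nodes, with all unspecified entries equal to zero. Write $g\cdot x$ for the inner product modulo two.

In the rows $g^1,\dots,g^4$, the matrix $W$ has the block $Q$ in the columns $g^1,\dots,g^4$ and the vector $v_{g\cdot x}$ in column $\ell_x$. The matrix $W'$ has $Q'$ and $v'_{g\cdot x}$ in the same places. The $e$ further nodes have diagonal entry one in both matrices. Finally, for $x\ne0$, put
$$W_{\ell_0\ell_0}=W'_{\ell_0\ell_0}=m,\qquad W_{\ell_x\ell_x}=\frac m2+1,\qquad W'_{\ell_0\ell_x}=\frac m2,\qquad W'_{\ell_x\ell_x}=1 .$$

We claim that $\Gamma(W)=\Gamma(W')$. By (5.1), the rows $g^1,\dots,g^4$ contribute equally to both sides, except at pairs $(\ell_x,\ell_y)$ with $g\cdot x\ne g\cdot y$. There they contribute one more to $\Gamma(W)$. For $x\ne y$, this happens for exactly $m/2$ values of $g$.

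The rows indexed by the nodes $\ell_x$ contribute equally to the two diagonals. At every pair $(\ell_x,\ell_y)$ with $x\ne y$, they contribute $0$ to $\Gamma(W)$ and $m/2$ to $\Gamma(W')$. The differences cancel, which proves the claim.

*Step 3: the path inequalities.* Both matrices are triangular after a simultaneous permutation of rows and columns. We check that both satisfy (A.1). Only triples $(j,k,i)$ with a positive right-hand side matter.

- Let $k\in\{g^2,g^3\}$. Then $j=g^1$ for $W$ and $j=g^4$ for $W'$. If $i$ is the other one of $g^1,g^4$, the inequality reads $2\cdot12\ge6\cdot4$. If $i=\ell_x$, it follows from $5\cdot12\ge6\cdot2$.
- Let $k=g^1$ in $W'$. Then $i=\ell_x$ with $g\cdot x=1$. The inequality reads $1\cdot4\ge4\cdot1$ for $j\in\{g^2,g^3\}$, and $6\cdot4\ge2\cdot1$ for $j=g^4$.
- Let $k=\ell_0$ in $W'$. The inequality holds because both $v'_0$ and $v'_1$ are componentwise at least $v'_0/2$.

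There are no other cases. Note also that, in both matrices, every off-diagonal entry is at most half the diagonal entry of its row.

*Step 4: standardization.* The matrices $W$ and $W'$ have the same column sums $\sigma_i=\Gamma(W)_{ii}$. These take the values $1$, $14$, $18$, $10m-9$ or $11m-10$, so $\sigma_i\le11m$. Add a node $o$, and for $k,i\ne o$ define
$$b_{oo}=1,\qquad b_{io}=0,\qquad b_{oi}=1-\frac{\sigma_i}{22m}\ge\frac12,\qquad b_{ki}=\frac{W_{ki}}{22m}.$$
Define $B'$ from $W'$ in the same way.

Both matrices have unit column sums. The only new nontrivial instances of (A.1) have $j=o$. They hold because
$$b_{oi}b_{kk}\ge b_{kk}/2\ge b_{ki}\ge b_{ok}b_{ki},$$
and likewise for $B'$. By Lemma A.1(a), $B$ and $B'$ are standardized MLCMs of RMLMs. Their rows indexed by $o$ agree, so Step 2 gives $\Gamma(B)=\Gamma(B')$.

Finally, (1.4) yields
$$\theta'=1+\frac{42(m-1)+m+(m-1)+e}{22m}<1+\frac{49}{22}<4$$
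and
$$\theta=\theta'+\frac{(m-1)\,m/2}{22m}>1+\frac{m-1}{44}>\frac m{44}>\frac d{440}.\qquad∎$$

## 6. Conclusion

Within the max-weighted class, the TDM determines the extremal coefficient even when it leaves the direction of causation open. It also determines the probabilities $b_{kk}$ up to their assignment to the nodes. For general RMLMs, the worst-case ambiguity of the extremal coefficient is of order $d$, as it is with no recursive structure at all.

One intermediate case is not settled here. If exactly one of two $\chi$-equivalent models is max-weighted, their extremal coefficients can differ by Example 5.1, but we do not know whether their ratio is bounded.

## Appendix A

### A.1. Constructing models from coefficient matrices

The following criteria are special cases of the characterizations in Gissibl and Klüppelberg (2018, Section 4). We include the short proofs.

**Lemma A.1.**

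*(a) Let $B$ be a nonnegative matrix with positive diagonal and unit column sums that is triangular after a simultaneous permutation of rows and columns. Suppose that*
$$b_{ji}\,b_{kk}\ge b_{jk}\,b_{ki}\qquad\text{for all distinct }j,k,i. \tag{A.1}$$
*Then $B$ is the standardized MLCM of a RMLM.*

*(b) Let $\mathcal D$ be a DAG, let $w_k>0$ for $k\in V$, and put $f_i=\sum_{k\le i}w_k$. Then $b_{ki}=\mathbf 1\{k\le i\}\,w_k/f_i$ defines the standardized MLCM of a RMWM on $\mathcal D$.*

*Proof.* Take $\alpha=1$ and $c_{ii}=b_{ii}$ in (1.1).

(a) Draw an edge $k\to i$ with weight $c_{ki}=b_{ki}/b_{kk}$ whenever $k\ne i$ and $b_{ki}>0$. This gives a DAG. By (A.1) and induction on the length, every path from $j$ to $i$ has weight at most $b_{ji}$. If $b_{ji}>0$, the one-edge path attains this value. Hence $a_{ji}=b_{ji}$ for all $j,i$, and the columns are already standardized.

(b) Give each edge $k\to i$ the weight $c_{ki}=f_k/f_i$. Every path from $j$ to $i$ then has weight $w_j/f_i$, and these numbers sum to one over $j\le i$. ∎

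### A.2. Derivation of (1.4)

Let $t_u$ be the $u$-quantile of the noise distribution, and put $\kappa_i=(\sum_ka_{ki}^\alpha)^{1/\alpha}$. By regular variation, $\mathbb P(Z_k>t_u)\sim1-u$ and $q_i(u)\sim\kappa_it_u$ as $u\uparrow1$.

The event in the definition of $\theta(A)$ is the union over $k\in V$ of the independent events
$$\Big\{Z_k\max_{i\in A}\frac{a_{ki}}{q_i(u)}>1\Big\}.$$
The $k$-th event has probability $(1-u)\big(\max_{i\in A}(a_{ki}/\kappa_i)^\alpha+o(1)\big)$, and the pairwise intersections have probability $O((1-u)^2)$. This proves the first formula in (1.4). The second follows from $b_{kk}=\max_ib_{ki}$. ∎
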